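# STATISTICAL PROGRAMMING ON A TRANSFORMED SCALE: WHEN PURELY RANDOM ASSIGNMENT IS ADMISSIBLE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that $n$ persons must be placed on $n$ jobs and that the productivities $c_{ij}$ are known only through noisy observations. Votaw [11] compared two ways of proceeding. "Programming by estimation" takes the assignment with the largest observed sum, and "purely random programming" ignores the data. He proved that the true sum is stochastically at least as large under the first method, provided the errors are additive, exchangeable and continuously distributed. He also gave a $2\times2$ example, with exponentially distributed observations, in which the second method has the larger expected sum.

The example shows that one method fails. It leaves open whether another method would restore the theorem. The errors in the example are additive and identically distributed on the logarithmic scale, while production is totalled on the original scale. A similar mismatch occurs whenever productivity is a nonlinear function of the index that is measured. We shall determine the scales on which the comparison with random programming can be saved.

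Let $c_{ij}=f(\theta_{ij})$, where $f$ is a known nonconstant function, continuous or monotone on an open interval. Each score $\theta_{ij}$ is observed $m$ times with independent additive errors. The errors have a common density, which is known only to lie in an $L^1$-open set. This set may be as small as we please. Our main result (Theorem 2) is as follows.

*Unless $f$ is affine or a trigonometric polynomial, every method whose expected sum is never below that of purely random programming places each person on each job with probability exactly $1/n$. It is therefore never better. This holds for every $n\ge2$ and every $m\ge1$.*

The result covers the logarithmic, square-root, logit and probit scales, as well as pass–fail productivities. For monotone $f$ on the whole line it is an exact converse to Votaw's theorem: random programming can be uniformly improved if and only if $f$ is affine.

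The trigonometric exception is real. For each such $f$ we construct an improvement, when $n$ and $m$ are large enough and the open set of densities is suitably chosen. Nor can the uncertainty about the density be dispensed with, since for exactly exponential observations we give a rule that stochastically dominates random programming.

The proof rests on a result about the several-sample shift model with unknown error density (Theorem 1). A hypothesis on the differences of the locations has a nontrivial similar test, for some sample size, if and only if a nonzero trigonometric polynomial vanishes on it.

The closest admissibility results known to us concern other models. Montiel Olea, Qiu and Stoye [10] show that every treatment rule is admissible in a Gaussian or boundedly complete model when the better action is unidentified on an open set. Step 1 of our main proof uses a related idea. Our conclusion, however, holds also when the best assignment is identified, as it is on the logarithmic scale. Montiel Olea, Plagborg-Møller and Wolf [9] prove that ignoring the data is admissible in a quadratic control problem with several targets.

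On the testing side, the permutation structure of nonparametric similar tests is due to Lehmann and Stein [6]. The study of similar tests through the zeros of transforms was developed, for exponential families, by Wijsman [12] and Linnik [8]. Lei and Bickel [7] construct exact tests of linear hypotheses under exchangeable errors, and Dutz and Zhang [4] characterize the hypotheses that admit randomization tests. Theorem 1 concerns all tests, and nonlinear hypotheses as well as linear ones. The nonexistence theorem of Bahadur and Savage [3] does not decide these questions, because a common error law makes differences of location testable.

Section 5 treats the generalized assignment problem and other linear programs.

**2. Statistical Programming on a Transformed Scale.** Number the cells $\nu=1,\cdots,N$, where $N=n^2$, and regard matrices as vectors in $\mathbb R^N$. We write $a\cdot b=\sum a_\nu b_\nu$, also for complex vectors. The unit vectors are $\mathbf e_\nu$, and $\mathbf 1=(1,\cdots,1)$. A function of one variable acts on a vector entry by entry.

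Let $I$ be an open interval, possibly the whole line. Throughout, $f:I\to\mathbb R$ is nonconstant and is either continuous or monotone. The productivities and the observations are

$$c=f(\theta),\qquad W_{\nu k}=\theta_\nu+Y_{\nu k}\qquad(k=1,\cdots,m),\tag{1}$$

where $\theta\in I^N$ is unknown and the $Y_{\nu k}$ are independent with density $p$. It is known that $p\in\mathcal D$, where $\mathcal D$ is a nonempty open subset of the space of all probability densities with the $L^1$ metric. We put $\hat p(\omega)=E\,e^{\mathrm i\omega Y}$.

A *rule* selects a permutation, with probabilities that are Borel functions of the observations. Its *program* $x(W)$ is the doubly stochastic matrix of the conditional probabilities that person $i$ receives job $j$. Purely random programming has the program $x^0=\mathbf 1/n$. Let $Z$ and $S$ be the true sums under the rule and under purely random programming, and put

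$$h(\theta,p)=E_{\theta,p}\,x(W)-x^0,\qquad \Delta(\theta,p)=E(Z)-E(S)=f(\theta)\cdot h(\theta,p).\tag{2}$$

A rule is *safe* if $\Delta\ge0$ on $I^N\times\mathcal D$. It is an *improvement* if, in addition, $\Delta>0$ somewhere in that set. Random programming is *admissible* if there is no improvement.

A matrix is *additive* if its entries have the form $a_i+b_j$. The row and column sums of $h$ are zero, so $h$ is orthogonal to every additive matrix. We fix an additive matrix $s$ with distinct nonzero entries, for example $s_{ij}=ni+j$.

The expectation of a bounded statistic $\psi(W)$ is defined for all $\theta\in\mathbb R^N$ and all densities $p$, and it is continuous in each argument. We need two further facts. First, with $p_t(y)=p(y+t)$,

$$E_{\theta+t\mathbf 1,\,p_t}\,\psi=E_{\theta,p}\,\psi,\tag{3}$$

because the observations have the same law on both sides. Second, for fixed $\theta$,

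$$E_{\theta,p}\,\psi=0\text{ for all }p\text{ in a nonempty open set}\ \Longrightarrow\ E_{\theta,q}\,\psi=0\text{ for every density }q.\tag{4}$$

Indeed, the expectation under $(1-\epsilon)p+\epsilon q$ is a polynomial in $\epsilon$ that vanishes for all small $\epsilon>0$.

**3. Hypotheses That Have Similar Tests.** By a *trigonometric polynomial* on $\mathbb R^N$ we mean a finite sum

$$P(\theta)=\sum_\zeta\gamma_\zeta\,e^{\mathrm i\zeta\cdot\theta},\tag{5}$$

with complex coefficients and distinct frequencies $\zeta\in\mathbb R^N$. The frequencies need not be commensurable. In this section $N$ is any positive integer.

LEMMA 1: *Suppose that no nonzero trigonometric polynomial vanishes on the set $H\subset\mathbb R^N$. Let $\psi_1,\cdots,\psi_R$ be bounded measurable functions on $\mathbb R^M$, let $A_1,\cdots,A_R$ be linear maps from $\mathbb R^N$ to $\mathbb R^M$, and put*

$$\Psi_\theta(y)=\sum_{r=1}^R\psi_r(y+A_r\theta).\tag{6}$$

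*If $\Psi_\theta=0$ almost everywhere for each $\theta\in H$, then the same is true for each $\theta\in\mathbb R^N$.*

PROOF: We use induction on $M$. When $M=0$ the sum does not depend on $\theta$, and the assertion holds because $H$ is not empty.

Let $M\ge1$. Convolve all the $\psi_r$ with a Schwartz function whose Fourier transform has compact support. This preserves the hypothesis, and such functions include an approximate identity. We may therefore assume that each $\psi_r$ is smooth, with bounded derivatives of every order, and that its Fourier transform $\hat\psi_r$ is a distribution with compact support. By combining terms we may also assume that the $A_r$ are distinct.

For $r<r'$ choose a nonzero vector $v_{rr'}$ in the range of $A_r-A_{r'}$, and let

$$Q(\xi)=\prod_{r<r'}(v_{rr'}\cdot\xi).$$

Suppose that $Q(\xi_0)\ne0$. The functions $\theta\mapsto e^{\mathrm i\xi_0\cdot A_r\theta}$ then have distinct frequencies, so they are linearly independent on $H$. Hence there are points $\theta^1,\cdots,\theta^R$ of $H$ for which the matrix $(e^{\mathrm i\xi\cdot A_r\theta^k})$ has a smooth inverse for $\xi$ near $\xi_0$. The hypothesis gives

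$$\sum_r e^{\mathrm i\xi\cdot A_r\theta^k}\,\hat\psi_r=0\qquad(k=1,\cdots,R),$$

so every $\hat\psi_r$ vanishes near $\xi_0$. Thus each $\hat\psi_r$ is supported in the zero set of $Q$.

A distribution with compact support has a finite order $b$, and it annihilates every smooth function whose derivatives of order at most $b$ vanish on its support [5, Theorem 2.3.3]. Consequently some power of $Q$ annihilates every $\hat\psi_r$. In other words, there is a finite list of nonzero vectors $v_1,\cdots,v_K$ such that

$$\partial_{v_1}\cdots\partial_{v_K}\psi_r=0\qquad(r=1,\cdots,R).\tag{7}$$

It remains to remove the derivatives. Consider any system of smooth functions $\psi_r$, bounded together with their derivatives, that satisfies the hypothesis. Suppose that for some $v\ne0$ we have $\partial_v\Psi_\theta=0$ for all $\theta$. We claim that $\Psi_\theta=0$ for all $\theta$.

The averages $T^{-1}\int_0^T\psi_r(y+tv)\,dt$ are uniformly bounded and equicontinuous. Along a sequence $T\to\infty$ they converge locally uniformly to bounded continuous functions $\bar\psi_r$, which are constant in the direction $v$. Averaging leaves $\Psi_\theta$ unchanged, so

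$$\Psi_\theta(y)=\sum_r\bar\psi_r(y+A_r\theta)$$

for every $\theta$. This is a sum of the form (6) on the quotient space $\mathbb R^M/\mathbb Rv$, and it vanishes for $\theta\in H$. The claim follows from the induction hypothesis.

Every derivative of the original system satisfies the hypothesis of the lemma. By (7) we may apply the claim to the system $\partial_{v_2}\cdots\partial_{v_K}\psi_r$ with $v=v_1$, then to $\partial_{v_3}\cdots\partial_{v_K}\psi_r$ with $v=v_2$, and so on. After $K$ applications the lemma is proved.

THEOREM 1: *Let $H\subset\mathbb R^N$, and let $\mathcal D$ be a nonempty open set of densities. For the observations in (1), the following are equivalent.*

*(i) For some $m$ there is a bounded real statistic whose expectation vanishes on $H\times\mathcal D$ but not on all of $\mathbb R^N\times\mathcal D$.*

*(ii) Some nonzero trigonometric polynomial vanishes on $H+\mathbb R\mathbf 1$.*

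PROOF: Suppose that (ii) fails, and let $\psi$ have expectation zero on $H\times\mathcal D$. By (4) and (3), its expectation is zero for every $\theta\in H+\mathbb R\mathbf 1$ and every density. Put $M=mN$, and let $A\theta\in\mathbb R^M$ be obtained by repeating each entry of $\theta$ $m$ times. For these $\theta$, homogeneity gives

$$\int\psi(y+A\theta)\prod_{l=1}^Mq(y_l)\,dy=0$$

for every nonnegative integrable $q$. Take $q=\sum_l a_l1_{B_l}$, where $B_1,\cdots,B_M$ are bounded intervals, and extract the coefficient of $a_1\cdots a_M$. It follows that the function

$$\Psi_\theta(y)=\sum_\sigma\psi(\sigma y+A\theta)$$

has integral zero over $B_1\times\cdots\times B_M$; here $\sigma$ runs over the permutations of the $M$ coordinates. Hence $\Psi_\theta=0$ almost everywhere. This is the usual permutation argument (compare [6]).

Now apply Lemma 1 to the functions $\psi\circ\sigma$ and the maps $\sigma^{-1}A$. We obtain $\Psi_\theta=0$ almost everywhere for every $\theta\in\mathbb R^N$. Since $M!\,E_{\theta,p}\psi=\int\Psi_\theta(y)\prod p(y_l)\,dy$, statement (i) fails.

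Conversely, let $P$ be as in (ii). Grouping its terms by the value $\tau$ of $\zeta\cdot\mathbf 1$, we have $P(\theta+t\mathbf 1)=\sum_\tau e^{\mathrm i\tau t}P_\tau(\theta)$. Each $P_\tau$ must vanish on $H$. Replace $P$ by a nonzero $e^{-\mathrm i\tau\theta_1}P_\tau$, so that every frequency satisfies $\zeta\cdot\mathbf 1=0$.

For each frequency form $T_\zeta=\sum_\nu\zeta_\nu(U_\nu-V_\nu)$, where $U_\nu$ is an observation from cell $\nu$ and $V_\nu$ is an observation from cell 1. Form $T'_\zeta$ in the same way, but with all observations from cell 1. Take $m$ so large that no observation has to be used twice. With $\rho_\zeta=\prod_\nu|\hat p(\zeta_\nu)|^2$, we have $Ee^{\mathrm iT_\zeta}=\rho_\zeta e^{\mathrm i\zeta\cdot\theta}$ and $Ee^{\mathrm iT'_\zeta}=\rho_\zeta$. Therefore

$$E\Big[\sum_\zeta\gamma_\zeta\,e^{\mathrm iT_\zeta}\prod_{\zeta'\ne\zeta}e^{\mathrm iT'_{\zeta'}}\Big]=P(\theta)\prod_\zeta\rho_\zeta.\tag{8}$$

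Mixing a member of $\mathcal D$ with a suitable small proportion of a normal density gives a member for which every $\rho_\zeta$ is positive. The real or the imaginary part of the statistic in (8) then satisfies (i). This completes the proof.

A statistic $\psi$ as in (i) yields the similar test $\alpha+\epsilon\psi$ for any level $0<\alpha<1$ and small $\epsilon>0$. Conversely, subtracting its level from a similar test with nonconstant power gives such a statistic.

**4. Comparison of Purely Random Programming with All Other Rules.** An *exponential polynomial* in one variable is a finite linear combination of functions $z^le^{\lambda z}$, with $l\ge0$ an integer and $\lambda$ complex. The next lemma is a local variant of the classical description of finite-dimensional translation-invariant spaces (see [1]).

LEMMA 2: *Let $u$ be integrable on $(z_0-2\rho,z_0+2\rho)$. Suppose there are $N$-tuples of distinct points $z_1,\cdots,z_N$, arbitrarily close to $z_0$, for which the functions $t\mapsto u(z_\nu+t)$ are linearly dependent in $L^1(-\rho,\rho)$. Then $u$ agrees almost everywhere on $(z_0-\rho,z_0+\rho)$ with an exponential polynomial.*

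PROOF: Consider the divided differences $D_l(t)=u[z_1+t,\cdots,z_{l+1}+t]$ for $0\le l<N$. They arise from the given functions by an invertible triangular transformation that does not depend on $t$. Hence $\sum b_lD_l=0$ for some unit vector $b$.

As the points tend to $z_0$, $D_l$ tends to $u^{(l)}(z_0+t)/l!$ in the sense of distributions, because pairing with a test function turns it into a divided difference of a smooth function. Along a subsequence $b$ converges to a unit vector. Thus $u$ satisfies a nontrivial homogeneous linear differential equation with constant coefficients. The distributional solutions of such an equation are exponential polynomials, and the lemma follows.

We shall also use the following theorem of Ax [2]. *If $y_1,\cdots,y_r$ are complex power series in $t$ without constant term, linearly independent over the rationals, then the field*

$$\mathbb C(t,y_1,\cdots,y_r,e^{y_1},\cdots,e^{y_r})\tag{9}$$

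*has transcendence degree at least $r$ over $\mathbb C(t)$.*

THEOREM 2: *Let $f$ be nonconstant, and continuous or monotone, on the open interval $I$.*

*(a) Suppose that $f$ is neither affine nor a trigonometric polynomial on $I$. Then, for every $n\ge2$, every $m\ge1$ and every nonempty open $\mathcal D$, each safe rule has $h\equiv0$. In particular, purely random programming is admissible.*

*(b) If $f$ is affine, an improvement exists for every such $n$, $m$ and $\mathcal D$.*

*(c) Suppose that $f$ is a trigonometric polynomial whose positive frequencies are $\omega_1,\cdots,\omega_d$. Then an improvement exists when $(n-1)^2\ge2d$, $m\ge4d-1$, and $\mathcal D$ is the open set of densities with $\operatorname{Re}\hat p(\omega_k)>0$ for all $k$. This set contains every normal density with mean zero.*

PROOF OF (a): Take a safe rule for which $h$ is not identically zero. We must show that $f$ is affine or a trigonometric polynomial. Let

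$$H=\{\theta\in\mathbb R^N:\ h(\theta,p)=0\text{ for every density }p\}.$$

By (3), $H=H+\mathbb R\mathbf 1$. By (4), some entry of $h$ is nonzero somewhere in $\mathbb R^N\times\mathcal D$. Theorem 1 therefore supplies a nonzero trigonometric polynomial $P$, written as in (5), that vanishes on $H$. The rest of the proof consists in finding points of $H$.

Translation is isometric and continuous in $L^1$. Hence there are a nonempty open $\mathcal D_0\subset\mathcal D$ and a number $\delta>0$ such that $p_t\in\mathcal D$ whenever $p\in\mathcal D_0$ and $|t|<\delta$. Given $z_0\in I$, choose $0<\eta<\delta$ with $[z_0-2\eta,z_0+2\eta]\subset I$, and put $J=(z_0-\eta,z_0+\eta)$. Call a real function $g$ on $J$ *valid* if

$$g(\theta)\cdot h(\theta,p)\ge0\qquad(\theta\in J^N,\ p\in\mathcal D_0).\tag{10}$$

By safety and (3), the translate $f(\cdot+t)$ is valid for $|t|<\eta$. So are nonnegative combinations and integrals of these translates. For a smooth valid $g$ and $\theta\in J^N$ we have

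$$g(\theta)\text{ additive and }g'(\theta_\nu)\ne0\text{ for all }\nu\ \Longrightarrow\ \theta\in H.\tag{11}$$

To see this, apply (10) at $\theta+\epsilon\mathbf e_\nu$. Every value of $h$ is orthogonal to $g(\theta)$, so

$$[g(\theta_\nu+\epsilon)-g(\theta_\nu)]\;h_\nu(\theta+\epsilon\mathbf e_\nu,p)\ge0.$$

The first factor changes sign with $\epsilon$. By continuity, $h_\nu(\theta,p)=0$ for all $p\in\mathcal D_0$, and (4) gives (11).

*Step 1: $f$ is an exponential polynomial.* Fix $z_0\in I$ and put $U=(-\eta/2,\eta/2)$. For a real test function $w$ on $(-\eta,\eta)$ let

$$g_w(z)=\int w(t)f(z+t)\,dt.$$

This function is smooth on $J$, and it is valid if $w\ge0$.

Consider the nonnegative $w$ that are positive on the closure of $U$. Every real test function on $U$ is a difference of two of them. If all of them have $g_w'(z_0)=0$, then $f$ is almost everywhere constant on $z_0+U$. Otherwise fix one with $g_w'(z_0)\ne0$. For small $\epsilon>0$, local inversion gives a point $\theta^\epsilon\in J^N$ with

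$$g_w(\theta^\epsilon)=g_w(z_0)\mathbf 1+\epsilon s.$$

Its entries are distinct and tend to $z_0$, and $g_w'$ vanishes at none of them.

We claim that the functions $t\mapsto f(\theta^\epsilon_\nu+t)$ are linearly dependent in $L^1(U)$. If they were not, the map $v\mapsto g_v(\theta^\epsilon)$ would take the test functions on $U$ onto $\mathbb R^N$. Choose $v_1,\cdots,v_N$ whose images form a basis. For $\theta$ near $\theta^\epsilon$, the linear equations

$$g_w(\theta)+\sum_k\alpha_kg_{v_k}(\theta)=g_w(\theta^\epsilon)$$

then have a solution $\alpha$, which tends to zero as $\theta\to\theta^\epsilon$. Put $w^*=w+\sum\alpha_kv_k$. For $\theta$ close enough to $\theta^\epsilon$, we have $w^*\ge0$, the derivative $g_{w^*}'$ is nonzero at every $\theta_\nu$, and $g_{w^*}(\theta)$ is additive. By (11), $H$ contains a neighborhood of $\theta^\epsilon$. This is impossible, because $P$ is analytic and nonzero. The claim follows, and Lemma 2 applies.

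In either case $f$ agrees almost everywhere near $z_0$ with an exponential polynomial. Since $f$ is continuous or monotone, the agreement holds everywhere near $z_0$. As $z_0$ was arbitrary, $f$ is analytic on $I$ and equals a single exponential polynomial there. We extend it to the complex plane and write

$$f(z)=\sum_{l=0}^Lz^lq_l(z),\qquad q_L\not\equiv0,\tag{12}$$

where each $q_l$ is a linear combination of the functions $e^{\lambda z}$, with $\lambda$ in a finite set $\Lambda$. From now on, choose $z_0$ and $\eta$ so that $f'$ has no zero in $[z_0-2\eta,z_0+2\eta]$.

*Step 2: if $L\ge1$, then $f$ is affine.* Suppose that $L\ge1$ and $f$ is not affine. Let $\chi$ be the local inverse of $f$ near $c_0=f(z_0)$. For small $\epsilon>0$ and small $t$ put

$$\theta_\nu(t)=\chi(c_0+\epsilon s_\nu+t).$$

For real $t$ the matrix $f(\theta(t))$ is additive. Hence $P(\theta(t))\equiv0$, by (11).

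We can choose $\epsilon$ so that the derivatives $\theta_\nu'(t)$ are linearly independent over $\mathbb C$. Otherwise Lemma 2 would make $\chi'$ an exponential polynomial, and $\chi$ would extend to an entire function. The identity $\chi(f(z))=z$ would then hold on all of $\mathbb C$. But an injective entire function is affine.

Consider the subgroup of $\mathbb C^N$ generated by the vectors $\mathrm i\zeta$, where $\zeta$ is a frequency of $P$, and the vectors $\lambda\mathbf e_\nu$, where $\lambda\in\Lambda$. It is free of finite rank. Let $\beta_1,\cdots,\beta_r$ be a basis, and put

$$y_k(t)=\beta_k\cdot(\theta(t)-\theta(0)).$$

By the choice of $\epsilon$, the $y_k$ are linearly independent over the rationals.

The field $\mathbb K=\mathbb C(t,e^{y_1},\cdots,e^{y_r})$ contains every $e^{\lambda\theta_\nu(t)}$, and hence every $q_l(\theta_\nu(t))$. By (12),

$$\sum_{l=0}^Lq_l(\theta_\nu(t))\,\theta_\nu(t)^l=c_0+\epsilon s_\nu+t.$$

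The leading coefficient is not identically zero, because $\theta_\nu(t)$ is not constant. Since $L\ge1$, each $\theta_\nu(t)$ is algebraic over $\mathbb K$, and so is each $y_k$. Thus the field (9) is algebraic over $\mathbb K$, and Ax's theorem shows that $e^{y_1},\cdots,e^{y_r}$ are algebraically independent.

On the other hand, $P(\theta(t))$ is a Laurent polynomial in these $r$ functions, in which distinct frequencies give distinct monomials. It therefore cannot vanish identically. This contradiction completes Step 2.

*Step 3: if $L=0$, then $f$ is a trigonometric polynomial.* Suppose that an exponent $\lambda$ with $\operatorname{Re}\lambda\ne0$ occurs in $f$ with a nonzero coefficient. Exponentials with distinct exponents are linearly independent on every interval. Hence there are $t_1,\cdots,t_K$ in $(-\eta,\eta)$ such that $e^{\lambda(z-z_0)}$ belongs to the family

$$g_\alpha(z)=\sum_k\alpha_kf(z+t_k)\qquad(\alpha\in\mathbb C^K).$$

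When $g_\alpha'(z_0)\ne0$, define convergent power series $\theta^\alpha_\nu(t)$ by

$$g_\alpha(\theta^\alpha_\nu(t))=g_\alpha(z_0)+ts_\nu,\qquad\theta^\alpha_\nu(0)=z_0.$$

If every $\alpha_k$ is positive, then $g_\alpha$ is valid and $g_\alpha'$ has no zero in $J$. In this case (11) gives $P(\theta^\alpha(t))\equiv0$. By the inversion formula for power series, each Taylor coefficient of $P(\theta^\alpha(t))$ is a polynomial in $\alpha$ divided by a power of $g_\alpha'(z_0)$. These polynomials vanish on the positive orthant, and therefore identically.

We may thus take $g_\alpha(z)=e^{\lambda(z-z_0)}$, for which $\theta^\alpha_\nu(t)=z_0+\lambda^{-1}\log(1+ts_\nu)$. With $\gamma'_\zeta=\gamma_\zeta e^{\mathrm iz_0\zeta\cdot\mathbf 1}$ we obtain

$$\sum_\zeta\gamma'_\zeta\prod_\nu(1+ts_\nu)^{\mathrm i\zeta_\nu/\lambda}=0.\tag{13}$$

The branch points $-1/s_\nu$ are distinct. Continue (13) along a loop that starts at $t=0$ and winds $k_\nu$ times around $-1/s_\nu$, for each $\nu$. On returning to $t=0$ we find

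$$\sum_\zeta\gamma'_\zeta\,e^{-2\pi\zeta\cdot k/\lambda}=0\qquad(k\in\mathbb Z^N).$$

The characters $k\mapsto e^{-2\pi\zeta\cdot k/\lambda}$ are distinct, since their absolute values determine $\zeta$ when $\operatorname{Re}(1/\lambda)\ne0$. Distinct characters are linearly independent, so $P=0$. This contradiction shows that every exponent is purely imaginary, and (a) is proved.

PROOF OF (b): The quantities $f(W_{\nu1})$, with $f$ extended affinely, equal the $c_\nu$ plus independent errors with a common density. By Votaw's theorem [11], programming by estimation is safe. By the same theorem, it is strictly better when $p$ is everywhere positive and the permutation sums of $c$ are not all equal. Every nonempty open $\mathcal D$ contains such a density.

PROOF OF (c): Write $f(z)=a_0+\sum_ka_k\cos(\omega_kz+\varphi_k)$, with every $a_k>0$. Put

$$u_{2k-1}(z)=\cos(\omega_kz+\varphi_k),\qquad u_{2k}(z)=\sin(\omega_kz+\varphi_k).$$

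Let $\Pi$ be the orthogonal projection onto the matrices with zero row and column sums. Let $v_l$ be the image under $\Pi$ of the matrix with entries $E\,u_l(W_{\nu1})$. Since

$$E\,e^{\mathrm i(\omega_kW_{\nu1}+\varphi_k)}=\hat p(\omega_k)\,e^{\mathrm i(\omega_k\theta_\nu+\varphi_k)},\tag{14}$$

we have $\Pi c=\sum_lb_lv_l$, where $b_1=a_1\operatorname{Re}(1/\hat p(\omega_1))>0$. Let $\Gamma$ be the Gram matrix of $v_1,\cdots,v_{2d}$, and put $h^*=\sum_l(\operatorname{adj}\Gamma)_{1l}\,v_l$. Then $h^*\cdot v_1=\det\Gamma$, while $h^*\cdot v_l=0$ for $l>1$. Consequently

$$c\cdot h^*=b_1\det\Gamma\ge0.\tag{15}$$

Each entry of $h^*$ is a homogeneous polynomial of degree $4d-1$ in the expectations $E\,u_l(W_{\nu1})$. Estimate the factors of each monomial from different replications, and apply $\Pi$ to the result. This gives a bounded unbiased estimate $\tilde h$ of $h^*$ with zero row and column sums.

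For a sufficiently small constant $\epsilon>0$, select the permutation $\pi$ with probability $(1+\epsilon\sum_i\tilde h_{i\pi(i)})/n!$. The program of this rule is $x^0+\epsilon\tilde h/(n-1)$. By (15), the rule is safe.

It remains to find a $\theta$ with $\det\Gamma>0$. By (14), it suffices that the matrices $\Pi u_l(\theta)$ be linearly independent. Fill the first row and the first column of $\theta$ with one value $z_0\in I$. The $2d$ functions $u_l-u_l(z_0)$ are linearly independent on $I$, and hence on some set of $2d$ points of $I$. Place these points among the remaining $(n-1)^2$ cells. If a linear combination $u$ of the $u_l$ has $\Pi u(\theta)=0$, then $u(\theta)$ is an additive matrix whose first row and column are constant. It is therefore constant, and so the combination is trivial. This completes the proof of the theorem.

As an example of (c), take the angular scale $c=\sin^2\theta$, with $0<\theta<\pi/2$. Here $d=1$. For $n\ge3$ and $m\ge3$, a single rule is an improvement over the class of all error densities with $E\cos2Y>0$. On the square-root scale $c=\theta^2$ there is no improvement for any $n$, $m$ or open $\mathcal D$.

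Part (a) also settles the comparison of distribution functions made in [11]. Under its hypotheses, a rule for which $Z$ is always stochastically at least as large as $S$ has $E(Z)=E(S)$, so $Z$ and $S$ always have the same law.

Part (a) remains true if safety is required only for those members of $\mathcal D$ that have mean zero, in which case $\theta$ is identified. Such densities are dense, as one sees by truncating and then placing a small mass far from the origin (the device of [3]), and $\Delta$ is continuous in $p$.

Under the hypotheses of (a), a fixed gain forces a fixed loss. Given a point $(\theta_0,p_0)$ and $\gamma>0$, there is an $\epsilon>0$ such that every rule with $\Delta(\theta_0,p_0)\ge\gamma$ has $\Delta<-\epsilon$ somewhere in $I^N\times\mathcal D$. Otherwise weak* compactness of the set of rules would give a safe rule with the same gain. The number $\epsilon$ depends on $m$ and on the other data of the problem, and we do not estimate it.

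We now return to Votaw's example. Let the observations $X_\nu$ be independent and exactly exponential, with means $c_\nu$. Mark each cell independently with probability $1-e^{-X_\nu}$. If exactly one cell is marked, choose at random among the assignments that contain it. Otherwise choose at random among all assignments.

Cell $\nu$ is marked with unconditional probability $c_\nu/(1+c_\nu)$. It is thus the only marked cell with probability $\kappa c_\nu$, where $\kappa=\prod_\nu(1+c_\nu)^{-1}$. An assignment with true sum $c(\pi)$ is therefore selected with probability

$$\frac{1+n\kappa\,[c(\pi)-E(S)]}{n!}.\tag{16}$$

This is an increasing function of $c(\pi)$. Hence $Z$ is stochastically at least as large as $S$, and $\Delta=n\kappa\operatorname{Var}(S)$.

The example can thus be repaired when the error law is known exactly. But the $\log X_\nu$ follow the model (1) with $f(z)=e^z$. By Theorem 2(a), no rule remains an improvement throughout any neighborhood of that error law.

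**5. The Generalized Assignment Problem and Other Linear Programs.** Let $\mathcal X\subset\mathbb R^N$ be a convex polytope on which $\mathbf 1\cdot x$ is constant. Suppose that $c\cdot x$ is to be maximized over $\mathcal X$, with $c$ and the observations as in (1). A rule is now a Borel function $x(W)$ with values in $\mathcal X$. We compare it, by means of (2), with a fixed program $x^0$ in the relative interior of $\mathcal X$. The average of the vertices, which represents purely random programming, is one such program.

Let $\mathcal T$ be the linear span of the differences of points of $\mathcal X$. We say that $\mathcal X$ permits a *direct exchange* if $\mathbf e_\nu-\mathbf e_\mu\in\mathcal T$ for some $\nu\ne\mu$.

THEOREM 3: *Let $\mathcal X$ and $x^0$ be as above. Let $f$ be monotone on $I$, and neither affine nor a trigonometric polynomial there. For every $m\ge1$ and every nonempty open $\mathcal D$, an improvement on $x^0$ exists if and only if $\mathcal X$ permits a direct exchange.*

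PROOF: Suppose there is no direct exchange. Then $\mathcal T^\perp$ lies in none of the hyperplanes $s_\nu=s_\mu$, so it contains a vector $s$ with distinct entries. Since $\mathbf 1\in\mathcal T^\perp$, we may take these entries to be nonzero. The proof of Theorem 2(a) used only that the additive matrices form a linear space which is orthogonal to $h$ and contains $\mathbf 1$ and such an $s$. It therefore applies with $\mathcal T^\perp$ in their place, and every safe rule has $h\equiv0$.

Conversely, suppose that $\mathbf e_\nu-\mathbf e_\mu\in\mathcal T$. Use the rule

$$x(W)=x^0+\epsilon\operatorname{sgn}(W_{\nu1}-W_{\mu1})\,(\mathbf e_\nu-\mathbf e_\mu),\tag{17}$$

where $\epsilon$ is small, positive if $f$ is nondecreasing and negative if $f$ is nonincreasing. The difference of two errors is symmetrically distributed. Hence the expectation of the sign in (17) is zero or has the sign of $\theta_\nu-\theta_\mu$, and $\Delta\ge0$. The inequality is strict when $c_\nu\ne c_\mu$ and $p$ is everywhere positive. This completes the proof.

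In the $B$-dimensional assignment problem of [11, Section 4] every layer has a fixed total, and any two cells are separated by some layer. There is therefore no direct exchange. The same is true of the transportation problem with arbitrary fixed supplies and demands, where minimization is covered by replacing $f$ with $-f$. In both problems $x^0$ is admissible on every scale covered by Theorem 3. By contrast, the problem of selecting $k$ out of $N$ candidates, with $0<k<N$, permits a direct exchange, and there the data can be used safely on all these scales.

REFERENCES

[1] P. M. Anselone and J. Korevaar, "Translation invariant subspaces of finite dimension," *Proc. Amer. Math. Soc.*, Vol. 15 (1964), pp. 747–752.

[2] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, Vol. 93 (1971), pp. 252–268.

[3] R. R. Bahadur and L. J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *Ann. Math. Stat.*, Vol. 27 (1956), pp. 1115–1122.

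[4] D. Dutz and X. Zhang, "Limitations of randomization tests in finite samples," arXiv:2512.07099.

[5] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, Berlin, 1983.

[6] E. L. Lehmann and C. Stein, "On the theory of some non-parametric hypotheses," *Ann. Math. Stat.*, Vol. 20 (1949), pp. 28–45.

[7] L. Lei and P. J. Bickel, "An assumption-free exact test for fixed-design linear models with exchangeable errors," *Biometrika*, Vol. 108 (2021), pp. 397–412.

[8] Yu. V. Linnik, *Statistical Problems with Nuisance Parameters*, American Mathematical Society, Providence, 1968.

[9] J. L. Montiel Olea, M. Plagborg-Møller and C. K. Wolf, "Optimal policy with noisy sufficient statistics," arXiv:2610.40582.

[10] J. L. Montiel Olea, C. Qiu and J. Stoye, "Decision theory for treatment choice problems with partial identification," arXiv:2312.17623.

[11] D. F. Votaw, Jr., "Statistical programming," *Ann. Math. Stat.*, Vol. 31 (1960), pp. 1077–1083.

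[12] R. A. Wijsman, "Incomplete sufficient statistics and similar tests," *Ann. Math. Stat.*, Vol. 29 (1958), pp. 1028–1045.
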